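# Learning Regularized, Well-Connected Latent Trees of Bounded Degree Without Knowing the Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden Chow-Liu Trees and other latent tree models are among the most accurate Probabilistic Circuits (PCs). They are trained by guessing a tree from pairwise statistics and then running EM, and both steps can fail. Existing guarantees for an unknown tree rely on binary hidden states, full-rank transitions, or a single transition matrix shared by all edges. We show that regularization and connectivity can replace these assumptions.

Suppose the data come from a bounded-degree latent tree of size $n$ over a fixed alphabet, with all hidden transition probabilities at least a constant $\delta$. If every bipartition of the observed variables carries at least a constant $\gamma$ of mutual information, the distribution can be learned to KL divergence $\varepsilon$ in time $n^{O(\log(n/\varepsilon))}$ without knowing the tree. Transitions may be singular and may vary between edges, and the tree need not be identifiable. The output is a deterministic PC of polynomial size. Without connectivity, the only additional loss is the dependence across cuts weaker than $\gamma$. Statistical query algorithms need $n^{\Omega(\log n)}$ resources on the same class at $\varepsilon=1/n$.

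## 1 Introduction

Probabilistic Circuits (PCs) are density estimators that answer many inference queries exactly (Choi et al., 2020). Liu and Van den Broeck (2021) proposed two regularizers for them, data softening and entropy regularization, whose objectives can be evaluated exactly on deterministic PCs. Their strongest results came from a non-deterministic model, the Hidden Chow-Liu Tree (HCLT). An HCLT places hidden variables on the tree of Chow and Liu (1968) and fits them by EM. This leaves a basic question open: can a regularized model of this kind be learned efficiently, structure included?

The obstacle is computational. Polynomially many samples suffice for a non-deterministic PC of known structure (Leland and Choi, 2026), but even four-state hidden Markov models encode parity with noise (Mossel and Roch, 2006). Efficient algorithms for unknown trees therefore make algebraic assumptions:

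- Cryan et al. (2001) and Choo et al. (2023) treat two hidden states.
- Mossel and Roch (2006) and Anandkumar et al. (2011) need full-rank transitions.
- Koehler and Mossel (2022) allow a singular matrix, provided that it has distinct rows and is used on every edge of a complete tree of large arity.

This paper makes no rank or homogeneity assumption. We ask that the hidden transitions be bounded away from zero, and that the observed variables cannot be split into two almost independent groups. For bounded degree and a fixed alphabet, we then learn the distribution in quasi-polynomial time. To our knowledge, this is the first such guarantee for an unknown tree with singular transitions that vary between edges. The class is incomparable with that of Mossel and Roch, which permits zero entries and weak cuts.

Our algorithm does not try to recover the tree, because the distribution need not determine it. It maintains a list of all cuts that could belong to some tree. The main structural result is that, under our two conditions, this list has polynomial length.

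**Notation.** The observed variables are $X_i$ for $i\in V$, with law $P$. For $A\subseteq V$ we write $X_A$ and $P_A$ for the sub-vector and its law. Entropy $H$ and mutual information $I$ are in nats. The total correlation of disjoint sets is
$$\mathrm{TC}(A_1,\dots,A_t)=\sum_j H(X_{A_j})-H(X_{A_1\cup\dots\cup A_t}).$$
It does not increase when the sets shrink or are merged. For a vector-valued function, $\|g\|_\mu^2=\mathbb E_\mu|g|^2$ and $\|g\|_\infty=\max|g|$, where $|\cdot|$ is the Euclidean norm. Running time counts samples and operations on real numbers.

## 2 Two Conditions That Replace Nonsingularity

**Regularized transitions.** The first condition concerns the hidden variables only.

**Definition 1 (Regularized latent tree).** A latent tree has hidden variables $Z_v\in[k]$ that are Markov with respect to a tree $T$. Each observed variable $X_i\in[q]$ is attached to a node $v$ and is drawn from an arbitrary distribution depending on $Z_v$, independently of the others given $Z$.

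The model has *size* $n\ge2$ if it has at most $n$ nodes and at most $n$ observed variables. It has *degree* $\Delta$ if each node has at most $\Delta$ neighbors and at most $\Delta$ observed variables. It is *$\delta$-regularized* if $k\le1/\delta$ and
$$\Pr(Z_v=z'\mid Z_u=z)\ge\delta\qquad\text{for all adjacent }u,v\text{ and all }z,z'.$$

If the root and transition probabilities of an HCLT are at least $\delta_0$, Bayes' rule gives this condition with $\delta=\delta_0^2$. Such a floor arises when each hidden variable is replaced by a uniform state with constant probability. It also arises from Laplace smoothing with a pseudocount proportional to the sample size. A node may have no observed variable, so every marginal of a regularized latent tree is again one.

The noise has to act on the hidden variables. If each observed bit in the parity model of Mossel and Roch is emitted $O(\log n)$ times in a row, a majority vote undoes any fixed softening of the observations.

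**Connectivity.** The second condition concerns the observed distribution only.

**Definition 2 (Connectivity).** A set $S\subseteq V$ is *$\gamma$-connected* if $I(X_A;X_{S\setminus A})\ge\gamma$ for every nonempty $A\subsetneq S$.

Two overlapping $\gamma$-connected sets have a $\gamma$-connected union, since any cut of the union splits one of them. The maximal such sets therefore form a partition $S_1,\dots,S_g$ of $V$, which we call the *$\gamma$-components*. Chan et al. (2016) study a closely related clustering. Define
$$\mathrm{Res}_\gamma(P)=\mathrm{TC}(S_1,\dots,S_g).$$
The components are obtained by repeatedly splitting along cuts of information below $\gamma$, so $\mathrm{Res}_\gamma(P)\le\gamma(g-1)$.

Throughout, $\delta$, $\Delta$, $q$ and $\gamma\in(0,1]$ are constants known to the learner.

**Theorem 1.** *Suppose we are given $n$, $\varepsilon\in(0,1/2)$ and samples from a $\delta$-regularized latent tree of size $n$ and degree $\Delta$, whose tree is unknown. With probability at least $1-\varepsilon$, we can compute a deterministic, structured-decomposable PC $Q$ of size $\mathrm{poly}(n/\varepsilon)$ with either of the following guarantees.*

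1. *$\mathrm{KL}(P\|Q)\le\mathrm{Res}_\gamma(P)+\varepsilon$, in time $n^{O(\log(n/\varepsilon))}$. In particular, the error is at most $\varepsilon$ if $V$ is $\gamma$-connected.*
2. *$\mathrm{KL}(P\|Q)\le\varepsilon$, in time $n^{O(g\log(n/\varepsilon))}$, where $g$ is the number of $\gamma$-components.*

These errors are for the joint distribution of all variables.

The next result is evidence that the logarithm in the exponent is necessary. A statistical query of tolerance $\tau$ returns $\mathbb E_P\phi\pm\tau$ for a chosen function $\phi$ with values in $[-1,1]$.

**Theorem 2.** *There are constants $\delta,\gamma>0$ for which the following holds with $\Delta=3$ and $q=4$. Suppose an algorithm makes $t$ statistical queries of tolerance $\tau$ and, with probability at least $1/2$, learns every $\gamma$-connected, $\delta$-regularized latent tree of size $n$ to KL divergence $1/n$. Then $t/\tau^2\ge n^{\Omega(\log n)}$.*

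Theorem 1 is proved in Sec. 4.3 and Theorem 2 in Sec. A.6.

## 3 Background and Motivation

**Definition 3 (Probabilistic Circuits).** A PC is a directed acyclic graph of univariate input units, product units and weighted sum units. We require the children of a sum to have the same variables, and the children of a product to have disjoint variables. The PC is *deterministic* if the children of each sum have disjoint supports. It is *structured-decomposable* if all products follow one recursive partition of $V$.

Every marginal of such a PC can be evaluated in linear time. Determinism also permits exact entropy computation and data softening (Liu and Van den Broeck, 2021), so both apply to the output of Theorem 1.

**Definition 4 (Sides, regions and messages).** For a node set $R$, let $\mathrm{var}(R)$ be the observed variables attached to it, and write $X_R=X_{\mathrm{var}(R)}$. A *side* is the variable set of one of the two components of $T$ minus an edge. A *region* is a connected node set $R$ whose set $\partial R$ of outside neighbors has at most two elements. Its *message* is the vector
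$$f_R(z;x)=\frac{\Pr(X_R=x\mid Z_{\partial R}=z)}{\Pr(X_R=x)},\qquad z\in[k]^{\partial R}.$$

A hidden variable separates each side $A$ from its complement, so $I(X_A;X_{V\setminus A})\le\log(1/\delta)$.

**Motivation.** Our two conditions do not make the Chow-Liu tree informative. Consider
$$P(x)\propto\prod_j\Big(1+\tfrac12x_{2j-1}x_{2j}x_{2j+1}\Big),\qquad x_i\in\{\pm1\},$$
with the variables presented in an unknown order. Grouping consecutive pairs gives a regularized latent path. Every cut splits some triple, so $V$ is $\gamma$-connected for a constant $\gamma$. Yet every nonconstant monomial in the expansion has degree at least three, so all pairs of variables are independent.

Tests on larger tuples would solve this example. In general, however, the information in a subtree about its root can be invisible to all polynomials of degree $n^{c}$ (Koehler and Mossel, 2022). To see such dependence, one has to decode the subtree first. To decode it, one has to know which variables belong to it. The next section breaks this circle.

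## 4 How Can We Learn Without the Tree?

We first show that a list of candidate sides is enough for learning (Sec. 4.1). We then show that connected sets have few candidates (Sec. 4.2). Finally, we alternate between the two facts while growing connected clusters (Sec. 4.3).

### 4.1 Learning from Candidate Cuts

**Theorem 3.** *Suppose we are given samples from a $\delta$-regularized latent tree of size $n$ and degree $\Delta$, and a family $\mathcal F$ of subsets of $V$ that includes all its sides. In time $(n|\mathcal F|)^{O(\log(n/\varepsilon))}$ we can compute a deterministic, structured-decomposable PC $Q$ of size $\mathrm{poly}(n/\varepsilon)$ such that $\mathrm{KL}(P\|Q)\le\varepsilon$ with probability at least $1-\varepsilon$. Moreover, $\log(1/Q(x))=O(n\log(n/\varepsilon))$ for all $x$.*

The proof is in Secs. A.4 and A.5. Its idea is that information can survive many noisy edges only if it is encoded redundantly, and redundancy shows up as dependence in the data. Whatever does not show up is damped (Lemma 2). The message of a region therefore lies close to a small linear space that can be built from samples of that region alone.

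Maintaining such a space resembles the viable sets of Arad et al. (2017). The way we truncate products is borrowed from sparse grids (Smolyak, 1963).

### 4.2 Connected Models Have Few Cheap Cuts

The same damping limits how far a region can fall apart.

**Proposition 1.** *For every $\gamma>0$ there are constants $M$ and $\zeta>0$ with the following property. Take a $\delta$-regularized latent tree of degree $\Delta$ in which $V$ is $\gamma$-connected. If the variables of a region are partitioned into nonempty parts with total correlation at most $\zeta$, then there are at most $M$ parts.*

**Theorem 4.** *For all $\theta,W>0$ there is a constant $c$ with the following property. In a $\delta$-regularized latent tree of size $n$ and degree $\Delta$ in which $V$ is $\theta$-connected, at most $n^c$ sets $A$ satisfy $I(X_A;X_{V\setminus A})\le W$.*

The proofs are in Secs. A.2 and A.3. Theorem 4 is an analogue of the bound on near-minimum cuts in graphs (Karger and Stein, 1996). It is false without regularization. The uniform distribution on even-weight strings is a four-state hidden Markov model, and each of its $2^n-2$ nontrivial cuts has information exactly $\log2$.

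### 4.3 Growing Connected Clusters

Narasimhan and Bilmes (2004) used information cuts to learn fully observed models of bounded treewidth. With hidden variables, a cut can be evaluated only after the relevant marginal has been learned. Alg. 1 therefore interleaves learning and cut finding.

Take $M$ and $\zeta$ from Proposition 1, and set $L=\Delta(M+1)$ and $\theta=\min\{\gamma/2,\ \zeta/(2L)\}$.

> **Algorithm 1: Learning without the tree**
>
> 1. Start with singleton clusters and lists $\mathcal L(\{i\})=\{\emptyset,\{i\}\}$.
> 2. For each collection of clusters $C_1,\dots,C_\ell$ with $2\le\ell\le L$ and union $U$:
>    - Learn $P_U$ by Theorem 3, using $\mathcal F=\{A_1\cup\dots\cup A_\ell: A_j\in\mathcal L(C_j)\}$.
>    - Estimate $I(X_A;X_{U\setminus A})$ within $\theta/2$ for every $A\in\mathcal F$.
>    - If every nontrivial bipartition of the collection has estimate at least $3\theta/2$, merge the collection into $U$. Let $\mathcal L(U)$ consist of the $A\in\mathcal F$ with estimate at most $\log(1/\delta)+1/2$, and restart Step 2.
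> 3. Learn each remaining cluster $C$ by Theorem 3 using $\mathcal L(C)$. Return the product of these PCs.

*Proof of Theorem 1.* Each call to Theorem 3 uses fresh samples and accuracy $\varepsilon'=\varepsilon\theta/(100\,n^{L+2})$.

The estimates in Step 2 are obtained as follows. If $\mathrm{KL}(P_U\|Q)\le\varepsilon'$, then for every $A\subseteq U$,
$$H(X_A)\le\mathbb E_P[-\log Q_A(X_A)]\le H(X_A)+\varepsilon'.$$
The marginal $Q_A$ is computable and its logarithm is polynomially bounded, so Hoeffding's inequality applies. By a union bound, with probability at least $1-\varepsilon$ every call whose hypotheses hold succeeds, as do the estimates based on it. We assume this event.

*Invariants.* We claim that every cluster $C$ is $\theta$-connected, and that $\mathcal L(C)$ contains $\emptyset$, $C$, and $A\cap C$ for every side $A$. Both hold initially.

Assume they hold for $C_1,\dots,C_\ell$. Then $\mathcal F$ contains every side of the marginal model on $U$, so Theorem 3 applies. These sides have information at most $\log(1/\delta)$ and are kept after a merge. A cut of a merged set $U$ either splits some $C_j$ or is a bipartition of the collection. In both cases it has information at least $\theta$.

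*Running time.* Every member of $\mathcal L(U)$ has information at most $\log(1/\delta)+1$. Theorem 4, applied to the marginal on $U$, gives $|\mathcal L(U)|\le n^c$. The constant $c$ is the same after every merge. Hence $|\mathcal F|\le n^{cL}$ in each of the polynomially many calls.

*Components are not split.* When Step 2 ends, every collection of between $2$ and $L$ clusters has a bipartition of information below $2\theta$. Splitting recursively shows that any collection of at most $L$ clusters has total correlation at most $2\theta L\le\zeta$.

Let $S$ be a $\gamma$-component. Root $T$, and let $T_v$ be the subtree at $v$. We show by induction that $S\cap\mathrm{var}(T_v)$ meets at most $M$ clusters. By the claim for the children of $v$, it meets at most $\Delta M+\Delta=L$ clusters. Its intersections with them therefore have total correlation at most $\zeta$. Proposition 1, applied to the marginal on $S$ and the region $T_v$, lowers the count to $M$.

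At the root, $S$ meets at most $M\le L$ clusters. If it met two or more, every bipartition of them would split $S$ and have information at least $\gamma\ge2\theta$. They would then have been merged. So $S$ lies in one cluster.

*Error.* The final clusters form a coarsening of the $\gamma$-components, so
$$\mathrm{KL}(P\|Q)=\mathrm{TC}(\text{clusters})+\sum_C\mathrm{KL}(P_C\|Q_C)\le\mathrm{Res}_\gamma(P)+\varepsilon.$$

For part 2, there are at most $g$ final clusters. Replace Step 3 by one call to Theorem 3 on $V$, using the at most $n^{cg}$ unions of one member from each list. ∎

## 5 Conclusions

For data from a bounded-degree latent tree over a fixed alphabet, a constant floor on hidden transitions and constant connectivity suffice for quasi-polynomial learning when the tree is unknown. Regularization thus has a computational role in addition to its statistical one.

The result is asymptotic. The constants in the exponent are very large, and we report no experiments. We assume that the data follow the model, and the output is a PC rather than the original tree and parameters. It remains open whether the term $\mathrm{Res}_\gamma(P)$ can be removed in quasi-polynomial time when there are many components.

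---

# Supplementary Material

## A Proofs

### A.1 Useful Lemmas

Put $\lambda=\delta^2$ and $\rho=1-\lambda$. A message has at most $k^2\le1/\lambda$ coordinates. For a region $R$, define
$$\psi_z=\Pr(Z_{\partial R}=z\mid Z_R)\,/\,\Pr(Z_{\partial R}=z).$$
Both probabilities lie in $[\lambda,1]$, and $\psi_z$ depends only on the nodes of $R$ adjacent to $\partial R$. By Bayes' rule,
$$f_R(z;x)=\mathbb E[\psi_z\mid X_R=x]\in[\lambda,1/\lambda].$$

We also use the following consequence of the top-down factorization.

**(F)** Given the values of any observed variables in a connected node set, the law of its hidden variables is proportional to a product of nonnegative node weights and of edge weights in $[\delta,1]$.

**Splitting a region.** Fix $w\ge3$. Let $a,b$ be the nodes of $R$ adjacent to $\partial R$, repeated or chosen arbitrarily if there are fewer than two. Let $c$ be a centroid of $R$, and let $c'$ be the median of $a,b,c$. The *core* $O$ consists of $a,b,c,c'$ and all nodes of $R$ within distance $w$ of $\partial R$. The components $u$ of $R\setminus O$ are the *blocks* of the *$w$-split* of $R$.

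Each block has at most $|R|/2$ nodes, and its neighbors lie in $O$. Each block is also a region. Indeed, every component of $O$ contains one of $a,b,c,c'$. A block with three neighbors would thus contain the median of three of these nodes, but that median is $c'\in O$. The numbers of blocks and of core variables are at most a constant $m=m(w)$.

Below, $K$ denotes a constant that depends only on $w,\delta,\Delta,q$ and may change between occurrences.

Write $x=(x_O,(x^u)_u)$ and $\mu=P_O\otimes\bigotimes_uP_u$. For vector functions $g_u$ on the blocks, define
$$N_\psi[g](x)=\mathbb E\Big[\psi(Z_O)\prod_ug_u(Z_{\partial u};x^u)\ \Big|\ X_O=x_O\Big],\qquad N[g]=(N_{\psi_z}[g])_z,$$
where the $x^u$ are held fixed. Let $r=N_1[(f_u)_u]$ and $N=N[(f_u)_u]$. The blocks are independent given $Z_O$, so
$$P_R=r\mu,\qquad f_R=N/r,\qquad\lambda^m\le r\le\lambda^{-m}.\tag{1}$$

In particular, $\|\cdot\|_P$ and $\|\cdot\|_\mu$ agree up to a factor $K$. The forms $N[g]$ and $N_1[g]$ are multilinear. Their norms are at most $K\prod_u\|g_u\|$, both in $L^2(\mu)$ and in the maximum norm.

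**Lemma 1.** *Condition on $X_R=x$. For every $z$ and all functions $h_u=h_u(Z_{\partial u})$,*
$$\sum_u\mathrm{Cov}(\psi_z,h_u)^2\le\mathrm{Var}(\psi_z)\Big(\rho^{w-2}\max_u\mathrm{Var}(h_u)+\sum_{u\ne u'}|\mathrm{Cov}(h_u,h_{u'})|\Big).$$

*Proof.* If $\partial R=\emptyset$, then $\psi_z$ is constant. Otherwise let $S_j$ be the nodes of $R$ within distance $j$ of $\partial R$, for $1\le j\le w-1$. This is a union of at most two connected sets. Hence each component $C$ of $R\setminus S_j$ is joined to $S_j$ by at most two edges.

By (F), the law of $Z_C$ given $Z_{S_j}$ has the form $\lambda\nu+\rho\kappa$, where the distribution $\nu$ does not depend on $Z_{S_j}$ and $\kappa$ is a kernel. Realize this mixture with an independent coin. For any function $g(Z_C)$,
$$\mathrm{Var}\,\mathbb E[g\mid Z_{S_j}]=\rho^2\,\mathrm{Var}(\kappa g)\le\rho^2\,\mathrm{Var}(g\mid\text{the coin picks }\kappa)\le\rho\,\mathrm{Var}(g).\tag{2}$$

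Put $c_u=\mathrm{Cov}(\psi_z,h_u)$ and $\Phi=\sum_uc_uh_u$. Each $u\cup\partial u$ is connected and avoids $S_{w-1}$, so it lies in one component of each $R\setminus S_j$. Let $\Phi_C$ be the part of $\Phi$ belonging to $C$, and set
$$\sigma_j=\sum_C\mathrm{Var}\,\mathbb E[\Phi_C\mid Z_{S_j}].$$

Distinct components are independent given $Z_{S_j}$. The covariance of their conditional means therefore equals $\mathrm{Cov}(\Phi_C,\Phi_{C'})$. Call $|c_uc_{u'}\mathrm{Cov}(h_u,h_{u'})|$ the cross term of the pair $(u,u')$. We obtain three bounds.

- $\mathrm{Var}\,\mathbb E[\Phi\mid Z_{S_1}]$ is at most $\sigma_1$ plus the cross terms of pairs separated by $S_1$.
- For $j\le w-2$, apply (2) to $g=\mathbb E[\Phi_C\mid Z_{S_{j+1}}]$, which is a function of $Z_C$. Then $\sigma_j$ is at most $\rho\sigma_{j+1}$ plus the cross terms of pairs first separated by $S_{j+1}$.
- $\sigma_{w-1}$ is at most $\sum_uc_u^2\mathrm{Var}(h_u)$ plus the remaining cross terms.

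Each pair occurs once, and $|c_uc_{u'}|\le\sum_uc_u^2$. Hence
$$\mathrm{Var}\,\mathbb E[\Phi\mid Z_{S_1}]\le\Big(\sum_uc_u^2\Big)\Big(\rho^{w-2}\max_u\mathrm{Var}(h_u)+\sum_{u\ne u'}|\mathrm{Cov}(h_u,h_{u'})|\Big).$$
Since $\psi_z$ is a function of $Z_{S_1}$, we have $\sum_uc_u^2=\mathrm{Cov}(\psi_z,\mathbb E[\Phi\mid Z_{S_1}])$. Cauchy-Schwarz finishes the proof. ∎

The next lemma says that parts of the block messages that do not affect the observed ratio $r$ have little effect on $f_R$. Its leading constant does not depend on the number of blocks.

**Lemma 2.** *Let $\Pi_u$ be orthogonal projections in $L^2(P_u)$, acting on the coordinate $x^u$, and let $E_u=\mathrm{Id}-\Pi_u$. If $\|E_uf_u\|\le e$ and $\|E_ur\|_\mu\le\zeta\le1$ for all $u$, then*
$$\sum_u\|(E_uN)/r\|_P^2\le2\lambda^{-8}\rho^{w-2}e^2+K\zeta.$$

*Proof.* Write $E_uf_u=\sum_{i\le k^2}\phi_{u,i}\,\chi_{u,i}(x^u)$, with orthonormal scalar functions $\chi_{u,i}$ and constant vectors $|\phi_{u,i}|\le e$. Missing terms have $\phi_{u,i}=0$. Let $D_{u,i}$ replace $f_u$ by $\phi_{u,i}$ in a multilinear form. Then $E_uN=\sum_i\chi_{u,i}D_{u,i}N$.

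Changing $x^u$ changes $r$ by a factor of at most $\lambda^{-2}$. Integrating over $x^u$ first therefore gives
$$\|(E_uN)/r\|_P^2=\mathbb E_\mu\frac{|E_uN|^2}{r}\le\lambda^{-2}\sum_i\|(D_{u,i}N)/r\|_P^2.\tag{3}$$

Fix $i$ and drop it from the notation. The functions $D_ur$ and $D_uD_{u'}r$ are coefficients in orthonormal expansions of $E_ur$ and $E_uE_{u'}r$. Both therefore have $L^2(\mu)$ norm at most $\zeta$.

Given $X_R=x$, let $h_u=\phi_u(Z_{\partial u})/f_u(Z_{\partial u};x^u)$. Then $\mathrm{Var}(h_u)\le e^2\lambda^{-2}$, and
$$\frac{D_uN_{\psi_z}}{r}=\mathrm{Cov}(\psi_z,h_u)+f_R(z;x)\frac{D_ur}{r},\qquad\mathrm{Cov}(h_u,h_{u'})=\frac{D_uD_{u'}r}{r}-\frac{D_ur\,D_{u'}r}{r^2}.$$
Apply Lemma 1 with $\mathrm{Var}(\psi_z)\le\lambda^{-2}$, and average over $x$. This gives
$$\sum_u\|(D_uN_{\psi_z})/r\|_P^2\le2\lambda^{-4}\rho^{w-2}e^2+K\zeta.$$
Sum over the at most $\lambda^{-2}$ pairs $(i,z)$ and use (3). ∎

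**Lemma 3.** *Let $Y_u$ be a function of $X_u$, and let $\Pi_u$ be conditional expectation given $Y_u$. If $\|E_ur\|_\mu\le\zeta\le1$ for all $u$, then*
$$\big\|f_R-\mathbb E[f_R\mid X_O,(Y_u)_u]\big\|_P^2\le2\lambda^{-11}\rho^{w-2}+K\zeta.$$

*Proof.* Let $\bar r$ and $\bar N$ result from applying all the $\Pi_u$ to $r$ and $N$. Then $\|r-\bar r\|_\mu\le m\zeta$.

The $\Pi_u$ are commuting orthogonal projections in $L^2(\mu)$, so $\|G-(\prod_u\Pi_u)G\|^2\le\sum_u\|E_uG\|^2$ for every $G$. They also commute with multiplication by $\bar r^{-1/2}$. Taking $G=N/\sqrt{\bar r}$ gives
$$\mathbb E_\mu\frac{|N-\bar N|^2}{\bar r}\le\sum_u\mathbb E_\mu\frac{|E_uN|^2}{\bar r}.$$

All functions here are bounded by $K$, and $r,\bar r\ge1/K$. So the left side is within $K\zeta$ of $\|N/r-\bar N/\bar r\|_P^2$, and the right side is within $K\zeta$ of the sum in Lemma 2. Apply that lemma with $e^2=\lambda^{-3}$. Finally, $\bar N/\bar r$ is a function of $(X_O,(Y_u)_u)$, so the conditional expectation approximates $f_R$ at least as well. ∎

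### A.2 Proof of Proposition 1

Choose $w$ with $2\lambda^{-12}\rho^{w-2}\le\gamma/4$, and take the $w$-split of the region $R$. We may assume there are at least two parts. For a part $D$, let $t(D)$ be the total correlation of its intersections with the core and the blocks. Call $D$ *light* if it has no core variable and $t(D)\le\zeta$.

**No part is light when $\zeta$ is small.** Suppose $D$ is light, and write $D_u=D\cap\mathrm{var}(u)$. Then
$$\mathrm{KL}\Big(P_R\ \Big\|\ P_{R\setminus D}\otimes\bigotimes_uP_{D_u}\Big)=I(X_D;X_{R\setminus D})+t(D)\le2\zeta.$$
Consequently $I(X_{D_u};X_{R\setminus u}\mid X_{u\setminus D})\le2\zeta$ for every $u$.

Take $Y_u=X_{u\setminus D}$. This conditional information is exactly the KL divergence from $r\mu$ to $(\Pi_ur)\mu$. Pinsker's inequality and the boundedness of $r$ give $\|E_ur\|_\mu\le K\zeta^{1/4}$.

Let $\bar f=\mathbb E[f_R\mid X_{R\setminus D}]$, whose coordinates are at least $\lambda$. Bounding KL divergence by $\chi^2$ divergence and applying Lemma 3,
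$$I(X_D;Z_{\partial R}\mid X_{R\setminus D})\le\lambda^{-1}\|f_R-\bar f\|_P^2\le\gamma/4+K\zeta^{1/4}.$$
Since $Z_{\partial R}$ separates $R$ from the remaining variables,
$$I(X_D;X_{V\setminus D})\le\zeta+\gamma/4+K\zeta^{1/4}.$$
Fix $\zeta\le1$ so that the right side is below $\gamma$. This contradicts connectivity.

**Few parts are not light.** At most $m$ parts contain a core variable. Let $B$ range over the core and the blocks. For each $B$ we have $\sum_DH(X_{D\cap B})\le H(X_B)+\zeta$. Also $\sum_DH(X_D)\ge H(X_R)$. Hence
$$\sum_Dt(D)\le\sum_BH(X_B)-H(X_R)+(m+1)\zeta\le m\log(1/\lambda)+m+1.$$
The last step holds because each block shares at most $\log k^2$ nats with the rest. So there are at most $M=m+\lceil(m\log(1/\lambda)+m+1)/\zeta\rceil$ parts. ∎

### A.3 Proof of Theorem 4

Take $M,\zeta$ from Proposition 1 for connectivity $\theta$, and let $\xi=2^{-M}\zeta$. Say that $A$ is *quiet* on a connected node set $R$ if $I(X_{R\cap A};X_{R\setminus A})\le\xi$. Quietness passes to connected subsets of $R$.

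**Step 1: a region has at most $2^M$ quiet subsets.** Starting from the trivial partition of $\mathrm{var}(R)$, repeatedly refine by a quiet subset that increases the number of atoms. Splitting one atom adds at most $\xi$ to the total correlation. After $j$ refinements the total correlation is therefore at most $2^j\xi$.

After $M$ refinements there would be more than $M$ atoms with total correlation at most $\zeta$, contradicting Proposition 1. The process thus stops earlier, with at most $M$ atoms. Every quiet subset is a union of these atoms.

**Step 2: a cheap cut is non-quiet on few disjoint sets.** Fix $A$ with $I(X_A;X_{V\setminus A})\le W$. Let $t=\lceil(W+2)/\xi\rceil$, and choose $d$ with $2t^2\rho^d\log(1/\delta)\le1$. Suppose $A$ is non-quiet on connected sets $R_1,\dots,R_t$ at pairwise distance at least $d$.

Given any observations, the hidden variables along the path between two of these sets form a Markov chain. By (F), each step of this chain forgets its input with probability at least $\lambda$. Hence
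$$I(X_{R_i};X_{R_j}\mid X_{R_1},\dots,X_{R_{i-1}})\le\rho^d\log k\qquad(i<j).$$
By the chain rule, the total correlation of the $R_j$ is at most $1/2$. Expanding mutual information into entropies now gives
$$I(X_A;X_{V\setminus A})\ge\sum_jI(X_{R_j\cap A};X_{R_j\setminus A})-2\,\mathrm{TC}(R_1,\dots,R_t)\ge t\xi-1>W,$$
a contradiction.

Now root $T$ and take any family of disjoint connected sets. If the top node of $R$ is at least as deep as that of $R'$, the path between $R$ and $R'$ passes through the top of $R$. At most $\Delta^{d+1}$ such sets $R'$ are therefore within distance $d$ of $R$. Greedy coloring yields a subfamily at pairwise distance at least $d$ that contains a $1/(\Delta^{d+1}+1)$ fraction of the sets. So any family of disjoint connected sets on which $A$ is non-quiet has fewer than $t_1=t(\Delta^{d+1}+1)$ members.

**Step 3: encoding the cut.** Repeatedly pick a deepest node such that $A$ is non-quiet on its remaining subtree. Mark that node and delete the subtree. By Step 2, fewer than $t_1$ nodes are marked. By construction, $A$ is quiet on each component of $T$ minus the marked nodes.

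Also mark the lowest common ancestors of marked nodes. There are now at most $2t_1$ marked nodes. Each remaining component has at most one neighbor above it and one below it, so it is a region. The set $A$ is determined by:

- the marked nodes, with at most $(n+1)^{2t_1}$ choices;
- its restriction to their variables, with at most $2^{2t_1\Delta}$ choices;
- a quiet subset of each of at most $2t_1\Delta+1$ regions, with at most $2^M$ choices each.

The product is $n^{O(1)}$. ∎

### A.4 Constructing Features for Messages

Enlarge $\mathcal F$ so that it contains $V$ and all singletons and is closed under complement. Let $\mathcal G$ be the family of intersections of two members of $\mathcal F$. It contains the variable set of every region.

We use two estimation routines from Sec. B. Lemma 5 fits a density ratio in a given linear space. Lemma 6 partitions the domain of one argument of a low-rank ratio.

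**Lemma 4.** *Given $\eta,\tau\in(0,1/2)$, in time $(n|\mathcal F|)^{O(\log(n/(\eta\tau)))}$ we can construct a list $F(A)$ of functions of $x_A$ for every $A\in\mathcal G$. They can be evaluated within the same time. With probability at least $1-\tau$, every message $f_R$ is within $\eta$ in $L^2(P_R)$ of a vector with coordinates in the span of $F(\mathrm{var}(R))$.*

*Proof.* We describe the construction, bound its size, and then prove its accuracy by induction.

**Parameters.** Choose $w$ with $8\lambda^{-9}\rho^{w-2}\le2^{-14}$. From now on $K$ refers to this $w$. We will fix large constants $K_1$ and $\Lambda\ge8$ and a small constant $\alpha\le1$, all depending only on $K$.

Next choose $w'\ge w$ with $2\lambda^{-11}\rho^{w'-2}\le\alpha^2/2$. Let $K'$ denote constants for $w'$, and put $m'=m(w')$. Define
$$a_j=\frac{\alpha4^{-j}}{(j+1)^2},\qquad b_j=\frac{2^{-j}}{(j+1)^2},\qquad s_h=K_1^h2^{-J_0}.$$

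There are $h_*=\lfloor\log_2n\rfloor+1$ rounds. Take $J_0=O(\log n)$ so that $s_{h_*}\le1$. Take $\zeta=n^{-O(1)}$ with $\zeta\le\alpha a_{J_0}^2$ and $K'\zeta\le\alpha^2/2$. Finally, let $J>J_0$ be a sufficiently large constant multiple of $\log(n/(\eta\tau))$.

**Construction.** Every feature has an integer *cost* between $0$ and $J$. The list $F_0(A)$ contains only the constant function, at cost $0$.

A *candidate split* of $A\in\mathcal G$ is a partition into a core of at most $m'$ variables and at most $m'$ blocks from $\mathcal G$, possibly empty. Its product measure $\mu$ can be sampled by taking the pieces from independent samples of $P$. In round $h$ we do the following for every $A$ and every candidate split, with fresh samples.

1. Fit $\hat r$ by Lemma 5, with additive error $2^{-J_0}b_J$. The dictionary consists of all products of an indicator of $x_O$ and one feature from each $F_{h-1}(u)$. If there are $\ell$ blocks, clip $\hat r$ to $[\lambda^\ell,\lambda^{-\ell}]$.
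2. Apply Lemma 6 with accuracy $\zeta$ to each block against the rest. Let $Y_u$ be the cell containing $x^u$.
3. Add to $F_h(A)$ the indicator of each value of $(x_O,(Y_u)_u)$, at cost $0$.
4. For each such indicator $\iota$ and all features $\phi_u\in F_{h-1}(u)$ of total cost $j<J$, add $\iota\prod_u\phi_u/\hat r$ at cost $j+1$.

On a false split the routines may return useless output, but they respect their time and size bounds. We need them to succeed only on the $w$- and $w'$-splits of true regions. There are polynomially many such calls, and we allow each a failure probability of $\tau/\mathrm{poly}(n)$.

**Size.** Let $B=(n|\mathcal F|)^{O(1)}$ bound the number of indicators added for one $A$ in one round. Let $G_h(y)=\max_A\sum_{\phi\in F_h(A)}y^{\mathrm{cost}(\phi)}$. Then
$$G_h(y)\le B+yB\,G_{h-1}(y)^{m'}.$$
For $y=(2B)^{-m'}$, induction gives $G_h(y)\le2B$. Each list therefore has at most $2By^{-J}=(n|\mathcal F|)^{O(J)}$ features. Features are evaluated round by round from earlier features and stored numbers, so the time bound follows.

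**Induction hypothesis.** For every region $R$ with $|R|<2^h$ and every $j\le J$, there is a vector $g_R^j$ spanned by the features of cost at most $j$ in $F_h(\mathrm{var}(R))$ such that:

- **(a)** $g_R^0$ is the conditional expectation of $f_R$ on a *base partition*, whose cell indicators all have cost $0$.
- **(b)** For $j\le J_0$, we have $\|f_R-g_R^j\|\le a_j$ and $\|g_R^j\|_\infty\le\lambda^{-2}\Lambda^j/(j+1)^2$.
- **(c)** For $J_0<j\le J$, we have $\|f_R-g_R^j\|\le s_hb_j$.

This is vacuous for $h=0$. At $h=h_*$ and $j=J$ it proves the lemma. Assume it for $h-1$, so that it holds for the blocks of both splits of $R$.

We use one elementary estimate. For $c_i=\beta^i/(i+1)^2$ and $\ell\le m$,
$$\sum_{i_1+\dots+i_\ell=j}c_{i_1}\cdots c_{i_\ell}\le Kc_j.\tag{4}$$
Indeed, some index is at least $j/m$, and $\sum_i(i+1)^{-2}<2$. The constant does not depend on $\beta$. The same bound holds for the sum over totals at least $j$ when $\beta\le1/2$, and over totals at most $j$ when $\beta\ge8$.

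**The fitted ratios are accurate.** The function $N_1[(g_u^J)_u]$ lies in the span of the dictionary. By multilinearity and Lemma 5,
$$\|\hat r-r\|_\mu\le Ks_{h-1}b_J\le K2^{-J}\tag{5}$$
for the $w$-split, and the same holds with $K'$ for the $w'$-split. Our choice of $J$ makes this small enough for Lemma 6. In both splits, averaging $r$ over the cells of one block thus changes it by at most $\zeta$.

**The case $j=0$.** Apply Lemma 3 to the $w'$-split. The partition by $(x_O,(Y_u)_u)$ has error at most $\alpha=a_0$. This proves (a), and (b) for $j=0$.

**An expansion for $j\ge1$.** From here on use the $w$-split. Write $f_u=\sum_{i=0}^jd_u^i$, where
$$d_u^0=g_u^0,\qquad d_u^i=g_u^i-g_u^{i-1}\ \ (0<i<j),\qquad d_u^j=f_u-g_u^{j-1}.$$
Expand $N$ into terms $N[(d_u^{i_u})_u]$. Let $N'$ be the sum of the terms with $\sum_ui_u\le j-1$, and set $g_R^j=N'/\hat r$. By Step 4 of the construction, this vector is spanned by features of cost at most $j$.

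**The case $j>J_0$.** We have $\|d_u^i\|\le K4^{-i}/(i+1)^2$ for $i\le J_0$, and $\|d_u^i\|\le Ks_{h-1}b_i$ for $i>J_0$.

By (4), the omitted terms whose indices are all at most $J_0$ have total norm at most $K4^{-j}/(j+1)^2\le K2^{-J_0}b_j$. The other omitted terms have total norm at most $Ks_{h-1}b_j$. Together with (5),
$$\|f_R-g_R^j\|_P\le K\|N-N'\|_\mu+K\|\hat r-r\|_\mu\le Ks_{h-1}b_j.$$
Taking $K_1$ at least this last constant proves (c).

**The case $1\le j\le J_0$.** Here we cannot afford to lose a factor $K$, so we use Lemma 2. To do so, we first replace each $g=g_u^{j-1}$ by an orthogonal projection of $f_u$.

Let $\Pi^0$ be conditional expectation on the common refinement of the base partition of $u$ and the cells of $Y_u$. Take a singular value decomposition
$$g-\Pi^0g=\sum_{i\le k^2}\sigma_iv_i\chi_i,$$
with orthonormal vectors $v_i$ and orthonormal functions $\chi_i$. Let $\Pi_u$ be $\Pi^0$ plus the projection onto those $\chi_i$ with $\sigma_i\ge a_{j-1}$. Then
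$$\|E_uf_u\|\le(k+1)a_{j-1}\le2a_{j-1}/\delta,\qquad\|E_ur\|_\mu\le\zeta.$$

For each retained $i$ we have $\|\chi_i\|_\infty\le2\|g\|_\infty/\sigma_i$ and $|\mathbb E[f_u\chi_i]|\le2\sigma_i$. So $\|\Pi_uf_u\|_\infty\le\lambda^{-2}+4k^2\|g\|_\infty$. Also, $\Pi_uf_u$ is spanned by products of an indicator of $Y_u$ and a feature of cost at most $j-1$. We may therefore use $\Pi_uf_u$ in place of $g_u^{j-1}$ in the expansion. In particular, $d_u^j=E_uf_u$.

*Maximum norm.* Estimate (4) with $\beta=\Lambda$ gives $\|N'\|_\infty\le K\Lambda^{j-1}/j^2$. For large $\Lambda$ this proves the second bound in (b).

*Omitted terms.* We have $\|d_u^0\|\le K$ and $\|f_u-d_u^0\|\le K\alpha$, and $\|d_u^i\|\le Ka_i$ for $i\ge1$. By (4), the omitted terms with at least two nonzero indices have total norm at most $K\alpha a_j$. An omitted term with one nonzero index has $i_u=j$, and it is within $K\alpha a_j$ of $E_uN$. Thus
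$$\Big\|N-N'-\sum_uE_uN\Big\|_\mu\le K\alpha a_j.\tag{6}$$

*Diagonal terms.* Lemma 2 and our choices of $w$ and $\zeta$ give
$$\sum_u\|(E_uN)/r\|_P^2\le(2^{-14}+K\alpha)\,a_{j-1}^2.\tag{7}$$

*Cross terms.* Let $u\ne u'$, and fix all coordinates except $x^u$. Then $E_uN$ is a linear function of $E_uf_u(x^u)$ with coefficients at most $K$. Also $(E_{u'}N)/r=\Gamma(f_u(x^u))$, where $\Gamma$ is a ratio of linear functions. On the cube with coordinates in $[\lambda,1/\lambda]$, it has Lipschitz constant at most $K|E_{u'}f_{u'}(x^{u'})|$.

Let $\bar f_u$ be the conditional expectation of $f_u$ on its base partition. It takes values in the same cube, and $\|f_u-\bar f_u\|\le\alpha$. The function $\Gamma(\bar f_u)$ lies in the range of $\Pi_u$, so it is orthogonal to $E_uf_u$. Subtracting it and integrating over all coordinates gives
$$\big|\langle(E_uN)/r,\ (E_{u'}N)/r\rangle_P\big|=\big|\mathbb E_\mu\langle E_uN,\ (E_{u'}N)/r\rangle\big|\le K\alpha\,a_{j-1}^2.\tag{8}$$

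For small $\alpha$, (7) and (8) yield $\|\sum_u(E_uN)/r\|_P\le a_{j-1}/64\le a_j/4$. Combining this with (5) and (6),
$$\|f_R-g_R^j\|_P\le\|(N-N')/r\|_P+K\|N'\|_\infty\|\hat r-r\|_\mu\le\frac{a_j}4+K\alpha a_j+K\Lambda^{J_0}2^{-J}.$$
The second term is at most $a_j/4$ for small $\alpha$. The third is at most $a_{J_0}/2$ by the choice of $J$. This proves (b) and completes the induction. ∎

### A.5 Proof of Theorem 3

Run Lemma 4 with $\eta$ and $\tau$ sufficiently small inverse polynomials in $n/\varepsilon$.

A *summary* of $A\in\mathcal F$ consists of a statistic $Y=Y(X_A)$ and, for each value $y$, a deterministic PC $Q(\cdot\mid y)$ with support $Y^{-1}(y)$. Its *loss* is
$$\ell=\mathbb E[-\log Q(X_A\mid Y)]-H(X_A\mid Y,X_{A^c}).$$
For a singleton, take $Y=X_i$, which has loss $0$. For $A=V$ we will take $Y$ constant, so that $\ell=\mathrm{KL}(P\|Q)$. We process the other nonempty sets in increasing order of size.

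**Building a summary.** Consider each partition of $A$ into between $2$ and $2\Delta$ nonempty members $A_i$ of $\mathcal F$. Let $S=(Y_i)_i$ be the tuple of their statistics. Fit the ratio
$$r_S(s,x)=\frac{\Pr(S=s,\ X_{A^c}=x)}{\Pr(S=s)\Pr(X_{A^c}=x)}$$
by Lemma 5, using products of an indicator of $s$ and a feature in $F(A^c)$. Then partition the values of $S$ by Lemma 6 with accuracy $\xi$, where $\xi^2=\lambda\varepsilon/(6n)$. Let $Y$ be the cell of $S$. For $A=V$, use a single cell.

For each nonempty cell $y$, create the sum unit
$$Q(\cdot\mid y)=\sum_{s\in y}\hat\theta(s\mid y)\prod_iQ_i(\cdot\mid s_i),$$
where $\hat\theta$ is the add-one estimate from $t=\mathrm{poly}(n/\varepsilon)$ fresh samples. Its children have disjoint supports. Both $Y$ and $S$ have $\mathrm{poly}(n/\varepsilon)$ values.

**Its loss.** By the chain rule and because conditioning reduces entropy,
$$\sum_iH(X_{A_i}\mid Y_i,X_{A_i^c})\le H(X_A\mid S,X_{A^c}).$$
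Also $H(S\mid Y)=H(S\mid Y,X_{A^c})+I(S;X_{A^c}\mid Y)$. Substituting both in the definition of the loss gives
$$\ell\le\sum_i\ell_i+I(S;X_{A^c}\mid Y)+\mathbb E\log\frac{\Pr(S\mid Y)}{\hat\theta(S\mid Y)}.\tag{9}$$

Suppose $A=\mathrm{var}(T_v)\neq V$ is a true side. Then
$$r_S(s,x)=\sum_z\Pr(Z_v=z\mid S=s)\,f_{T\setminus T_v}(z;x).$$
This ratio lies in $[\lambda,1/\lambda]$ and has the form required by Lemma 6. By Lemma 4, it is within $\eta$ of the span of the dictionary. Both routines therefore succeed. The average of $r_S$ over a cell is the corresponding ratio $r_Y\ge\lambda$, so
$$I(S;X_{A^c}\mid Y)\le\lambda^{-1}\|r_S-r_Y\|^2\le\varepsilon/(6n).$$
For $A=V$ this term is zero.

For the last term of (9), we use $\mathbb E[1/(1+\mathrm{Bin}(t,p))]\le1/((t+1)p)$. With Jensen's inequality, it shows that the add-one estimate on $d$ outcomes from $t_y$ samples has expected KL error at most $(d-1)/(t_y+1)$. Applying it again to the number $t_y$ of samples in cell $y$, the last term of (9) has expectation at most the number of values of $S$ divided by $t+1$. By Markov's inequality, polynomial $t$ makes this term at most $\varepsilon/(6n)$, except with probability $\varepsilon/(10n)$.

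**Choosing among partitions.** Up to a term that depends only on $A$, the loss equals
$$\mathbb E[-\log Q(X_A\mid Y)]+H(Y)-\mathbb E\log r_Y.$$
The first two terms can be estimated by sampling, since $-\log Q=O(n\log(n/\varepsilon))$ and $Y$ has polynomially many values.

If $A$ is a true side, the formula above for $r_S$ holds for every statistic of $X_A$, even one built from false partitions. Lemma 5 thus fits $r_Y$ within $2\eta$, which determines the third term within $O(\eta)$. We estimate every candidate's score within $\varepsilon/(12n)$ and keep the smallest.

**Conclusion.** Root $T$, and let $A=\mathrm{var}(T_v)$ have at least two variables. At the lowest node whose subtree contains all of $A$, the nonempty child sides and the node's own variables form one of the partitions considered. The retained loss of $A$ therefore exceeds the sum of the retained losses of these parts by at most $\varepsilon/(2n)$.

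Fewer than $n$ such partitions lead from $V$ down to singletons. A union bound gives $\mathrm{KL}(P\|Q)\le\varepsilon$ with probability at least $1-\varepsilon$. The final PC uses fewer than $n$ retained partitions, so it has polynomial size and is structured-decomposable. ∎

### A.6 Proof of Theorem 2

We hide a weak parity next to a Markov chain. Let $L=\lfloor\frac13\log_2n\rfloor$ and $d=\lfloor n/L\rfloor$. Divide $Ld$ positions into $L$ consecutive groups of size $d$, and let $X_j=(B_j,U_j)\in\{\pm1\}^2$.

The $B_j$ form a stationary symmetric Markov chain with flip probability $1/4$. For a choice $s=(s_1,\dots,s_L)$ of one position in each group, $U$ is independent of $B$ and has density
$$1+2^{-L}\prod_iU_{s_i}$$
with respect to the uniform distribution. Call this law $P_s$, and let $P_0$ be the law with uniform $U$. Every cut separates two consecutive positions, so $P_s$ is $\gamma$-connected with $\gamma=I(B_1;B_2)>0$.

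**Each $P_s$ is a regularized latent tree.** Introduce hidden signs $c_1,\dots,c_{L-1}$, and set $c_0=c_L=1$. Then $P_s$ is the marginal of the law proportional to
$$\prod_j\Big(1+\tfrac12B_jB_{j+1}\Big)\prod_{i=1}^L\Big(1+\tfrac12c_{i-1}c_iU_{s_i}\Big).$$

Cut the sequence of positions immediately before each $s_i$, and fold each nonempty segment in half. Its two end positions form one node, the next two form an adjacent node, and so on. Join the end nodes of consecutive segments, and add $c_i$ to the node containing $s_i$. Let each hidden state consist of the signs at its node, padded with uniform bits to length five.

This tree has degree at most three. Every factor lies in $[1/2,3/2]$ and involves one node or two adjacent nodes, and each node occurs in a bounded number of factors. Each hidden state therefore has at least constant probability given all the others, and hence given any one neighbor.

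**Queries reveal little.** We use the standard argument of Blum et al. (1994). The $d^L$ parities are orthonormal under $P_0$. By Bessel's inequality, for any query $\phi$, the answer $\mathbb E_{P_0}\phi$ is valid for all but $\tau^{-2}$ choices of $s$. Fix the algorithm's randomness and give this answer whenever it is valid. The output is then the same for all but $t\tau^{-2}$ choices of $s$.

Distinct $P_s$ are at total variation distance $2^{-L-1}\ge n^{-1/3}/2$. By Pinsker's inequality, for large $n$ one output is within KL divergence $1/n$ of at most one of them. Success probability $1/2$ therefore requires
$$t\tau^{-2}+1\ge d^L/2=n^{\Omega(\log n)}.\qquad∎$$

## B Method Details

### B.1 Fitting a Density Ratio

The objective below is that of Kanamori et al. (2009). We need a version that makes no assumption on the size or conditioning of the features.

**Lemma 5.** *Let $\mu$ and $P=r\mu$ be distributions that can be sampled, with $1/K\le r\le K$. Let $\mathcal V$ be the span of $D$ given functions. With $\mathrm{poly}(D,K,1/\eta,1/\tau)$ samples, feature evaluations and operations, we can compute $\hat r$ with values in $[1/K,K]$ such that, with probability at least $1-\tau$,*
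$$\|\hat r-r\|_\mu\le\min_{g\in\mathcal V}\|g-r\|_\mu+\eta.$$

*Proof.* Let $\phi(x)\in\mathbb R^D$ be the feature vector, and draw $x_1,\dots,x_t$ from $\mu$. Let $G$ be the set of $x$ for which $\phi(x)=\sum_ic_i\phi(x_i)$ has a solution with $|c|\le1$. Let $c(x)$ be the minimum-norm solution on $G$, and zero elsewhere.

We claim that $\mathbb E\,\mu(G^c)\le2D/(t+1)$. For $t+1$ points, let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\phi(x_i)$. If $\Pi_{ii}\le1/2$, then
$$\phi(x_i)=\sum_{j\ne i}\frac{\Pi_{ij}}{1-\Pi_{ii}}\,\phi(x_j),$$
and these coefficients have squared norm $\Pi_{ii}/(1-\Pi_{ii})\le1$. Since $\mathrm{tr}\,\Pi\le D$, at most $2D$ indices have $\Pi_{ii}>1/2$. Exchangeability proves the claim.

Let $g^*$ be the projection of $r$ onto $\mathcal V$, and let $a^*=(g^*(x_i))_i$. Then $\langle a^*,c\rangle=\mathbf 1_Gg^*$. By Markov's inequality, with probability at least $1-2\tau/3$,
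$$\mu(G^c)\le6D/(t\tau)\qquad\text{and}\qquad|a^*|^2\le3tK^2/\tau.$$
For polynomial $t$, it follows that $\|r-\langle a^*,c\rangle\|_\mu\le\|r-g^*\|_\mu+\eta/2$. For every $a$,
$$\|r-\langle a,c\rangle\|_\mu^2-\|r\|_\mu^2=a^\top\mathbb E_\mu[cc^\top]\,a-2a^\top\mathbb E_P[c].$$
Since $|c|\le1$, polynomially many fresh samples estimate this quadratic within $\eta^2/16$ uniformly on the ball $|a|^2\le3tK^2/\tau$, with probability at least $1-\tau/3$. Minimize the convex empirical quadratic over the ball to accuracy $\eta^2/8$. Finally, clip the result to $[1/K,K]$, which cannot increase the error. ∎

### B.2 Clustering One Argument of a Ratio

**Lemma 6.** *Let $\mu=\mu_1\otimes\mu_2$ be a distribution that can be sampled. Let $r(x,y)=\langle a(x),b(y)\rangle$, where $a,b$ are unknown functions into $\mathbb R^d$ of norm at most $K$. There is a constant $c=c(d,K)$ for which the following holds for all $\zeta,\tau\in(0,1/2)$.*

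*Given $\hat r$ with $\|\hat r-r\|_\mu\le(\zeta\tau)^c$, we can compute a partition of the $x$-space into at most $\zeta^{-c}$ cells. With probability at least $1-\tau$, averaging $r$ over the cells changes it by at most $\zeta$ in $L^2(\mu)$. Building the partition and locating a point each take $\mathrm{poly}(1/(\zeta\tau))$ samples, operations and evaluations of $\hat r$.*

*Proof.* Put $s=\zeta/22$. Draw $x_1,\dots,x_t$ from $\mu_1$ and $y_1,\dots,y_t$ from $\mu_2$. Define
$$\mathrm d(x,x')=\|r(x,\cdot)-r(x',\cdot)\|_{\mu_2},\qquad\hat{\mathrm d}(x,x')^2=\frac1t\sum_i\big(\hat r(x,y_i)-\hat r(x',y_i)\big)^2.$$
Greedily choose a maximal set of centers among the $x_i$ with pairwise $\hat{\mathrm d}>4s$. Assign each $x$ to the first center within $8s$, or to one extra cell if there is none. If this gives more than $\zeta^{-c}$ cells, return the trivial partition instead.

Call $x$ *good* if $\frac1t\sum_i(\hat r-r)(x,y_i)^2\le s^2$. The expected mass of bad points is at most $(\zeta\tau)^{2c}/s^2$.

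Partition the range of $a$ into at most $(1+4K^2/s)^d$ sets of diameter at most $s/K$. Call $x$ *covered* if the set containing $a(x)$ also contains some $a(x_i)$. The expected mass of uncovered points is at most $(1+4K^2/s)^d/t$.

Choose $t$ polynomial, and then $c$ large. With probability at least $1-\tau$, the following all hold.

- The empirical second-moment matrix of $b$ is within $s^2/(4K^2)$ of its mean in operator norm.
- Every $x_i$ is good.
- The points that are bad or uncovered have mass at most $(\zeta/(4K^2))^2$.

The first property gives $|\hat{\mathrm d}-\mathrm d|\le3s$ on good pairs. Distinct centers thus have $|a(x)-a(x')|>s/K$, so there are at most $(1+2K^2/s)^d$ of them.

A good covered point is within $4s$ of some $x_i$ in $\hat{\mathrm d}$, and hence within $8s$ of a center. Its assigned center is within $11s$ in $\mathrm d$. Replace $r(x,\cdot)$ by its value at the assigned center, and by zero on the extra cell. This changes $r$ by at most $11s+\zeta/2=\zeta$. Averaging over the cells is an orthogonal projection, so it does at least as well. ∎
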